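# Critical Ensemble Size for Ensemble Kalman Filters with Resampling under Expanding Linear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resampled ensemble Kalman filter (REnKF) of Al-Ghattas, Bao, and Sanz-Alonso redraws its particles from a fitted Gaussian in every cycle. Over a fixed number of cycles, its error is controlled by effective dimensions. This paper studies how far that guarantee extends in time, without inflation or localization. Consider any observable, noise-free linear dynamics in dimension $d$ with all eigenvalues outside the unit circle, and $k$ noisy scalar observations per cycle. We prove that REnKF almost surely diverges exponentially for all ensemble sizes up to an explicit bound, asymptotic to $2d^2/(9k)$ when $d/k$ is large. Without resampling, the square-root filter needs only $d+1$ particles. For square-root updates, we determine the critical ensemble size of every such system up to universal constants. We also construct a nilpotent, arbitrarily contractive model, with rank-one noise and one very accurate sensor, on which REnKF diverges for ensemble sizes from $3d$ up to order $d^2/\log d$.

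**Key words.** Ensemble Kalman filter, resampling, filter divergence, lower bounds

**AMS subject classifications.** 62M20, 60G35, 60B20, 93E11

## 1. Introduction

Ensemble Kalman filters (EnKF) replace the covariance in the Kalman recursion by the sample covariance of $N$ particles. Each particle costs a model run, so it matters how small $N$ can be. Al-Ghattas, Bao, and Sanz-Alonso [1] made this question tractable by redrawing the particles independently before each forecast. For linear-Gaussian models, they bound the error of the resulting filter, REnKF, in terms of the effective dimensions of the prior and noise covariances. Their constants grow with time. They mention stability of the dynamics as a possible remedy, and suggest resampling as a route to long-time accuracy. This paper establishes the limits of that route.

### 1.1. Ensemble Size in Filtering Algorithms

For noise-free linear dynamics, the Kalman covariance concentrates on the unstable and neutral modes [3]. For hyperbolic detectable systems, Cheng, Sanz-Alonso, and Waniorek [4] prove time-uniform accuracy of the square-root filter *without* resampling. Their ensemble size is linear in the unstable dimension and in the effective dimension of the prior. Del Moral, Nasri, and Rémillard [5] obtain time-uniform covariance and gain bounds for the perturbed observation filter with nondegenerate model noise.

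Sampling error biases the ensemble covariance downward [7, 12]. Repeatedly refitting a Gaussian to its own samples makes it collapse [13], through the logarithmic drift of Gaussian matrix products [11]. A related random matrix recursion is studied in [8]. Quadratic ensemble sizes appear in [7], as the cost of bounding a single-step covariance error summed over all entries. These results concern the covariance and do not locate the onset of divergence of the mean.

Kelly, Majda, and Tong [9] proved catastrophic filter divergence for a dissipative nonlinear map. For linear models, Del Moral and Tugaut [6] describe covariance perturbations that make the error drift unstable.

### 1.2. Our Contributions

The first two results concern noise-free, observable dynamics with all eigenvalues outside the unit circle.

- Theorem 3.2 gives a lower bound of order $d^2/k$, for large $d/k$, on *every* such system, whatever its growth rates. It covers perturbed observation and square-root updates. With one sensor, resampling therefore raises the required ensemble size of the square-root filter from linear to at least quadratic.
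- Theorem 3.3 identifies an explicit number $N_*$ for each system. The square-root REnKF diverges below a universal multiple of $N_*$. Above another, it has time-uniform error $O(N^{-1/2})$. For perturbed observations, we show that order $N_*\log(ed)$ particles keep the error bounded.

The third result, Theorem 3.4, shows that no smallness condition on the norm of the dynamics alone makes the bounds of [1] uniform in time.

The mechanism behind the quadratic bound is a feedback loop. Spurious correlations copy a fraction of order $d/N$ of the squared error into directions that will not be observed for about $d/k$ cycles. The copies accumulate there and are copied in turn. The error grows once the product of these two numbers is large.

### 1.3. Outline

Section 2 recalls the algorithm, Section 3 states the results, and Section 4 gives examples. Section 5 contains the proofs and Section 6 concludes. Appendix A collects technical lemmas.

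### 1.4. Notation

We write $|\cdot|$ for Euclidean and operator norms, $\rho(\cdot)$ for the spectral radius, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. For $\Sigma\succ0$, set $|x|_\Sigma^2=x^\top\Sigma^{-1}x$. The coordinate vectors are $b_1,\dots,b_d$, and $r_2(\Sigma)=\operatorname{Tr}\Sigma/|\Sigma|$ is the effective dimension. Throughout, $N\ge2$, $n=N-1$, and $\nu=n-d+1$.

Constants $c$ are universal. Constants $\mathsf C$ may depend on the model, including $d$, but not on $N$ or time. Both may change between lines.

The harmonic mean of a random variable $Z\ge0$ is $\mathsf{hm}[Z]=1/\mathbb E[1/Z]$. It is monotone, superadditive (reverse Minkowski inequality), and multiplicative over independent factors. It obeys the tower rule, and $\mathbb E\log Z\ge\log\mathsf{hm}[Z]$.

## 2. Problem Setting and Resampled Filters

Consider the model
$$u_0\sim\mathcal N(\mu_0,\Sigma_0),\qquad u_j=Au_{j-1}+\xi_j\in\mathbb R^d,\qquad y_j=Hu_j+\eta_j\in\mathbb R^k,$$
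with independent noises $\xi_j\sim\mathcal N(0,\Xi)$ and $\eta_j\sim\mathcal N(0,\Gamma)$, where $\Sigma_0,\Gamma\succ0$. Let $\mu_j,\Sigma_j$ be the Kalman analysis mean and covariance. Put
$$J=H^\top\Gamma^{-1}H,\qquad\mathscr K(C)=CH^\top(HCH^\top+\Gamma)^{-1},\qquad\mathscr C(C)=(I-\mathscr K(C)H)C.$$

Starting from $(\hat\mu_0,\hat\Sigma_0)=(\mu_0,\Sigma_0)$, cycle $j$ of REnKF has three steps. Sample covariances are normalized by $n$.

1. **Resampling.** Draw $N$ independent particles from $\mathcal N(\hat\mu_{j-1},\hat\Sigma_{j-1})$. Call their sample covariance $S_{j-1}$.
2. **Forecast.** Apply $A$ to each particle and add independent $\mathcal N(0,\Xi)$ noise. Call the sample moments $\hat m_j,\hat C_j$, and set $K_j=\mathscr K(\hat C_j)$.
3. **Analysis.** Use one of two updates.
   - *Perturbed observations (PO).* Move each particle $x$ to $(I-K_jH)x+K_j(y_j+\eta)$, with its own $\eta\sim\mathcal N(0,\Gamma)$. The new sample moments are $\hat\mu_j,\hat\Sigma_j$.
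   - *Square root (SR).* Set $\hat\mu_j=(I-K_jH)\hat m_j+K_jy_j$ and $\hat\Sigma_j=\mathscr C(\hat C_j)$.

The main theorem of [1] treats PO, and the remark following it treats SR. For $N$ at least the largest effective dimension $r$ of $\Sigma_0,\Xi,\Gamma$, they bound the moments of the error by a constant times $\sqrt{r/N}$. The constant depends on $j$, the moment order, the innovations, and the norms of $A,H,\Sigma_0,\Xi,\Gamma,\Gamma^{-1}$.

We say that REnKF **diverges** if, for every fixed data sequence,
$$\limsup_{j\to\infty}\tfrac1j\log|\hat\mu_j-\mu_j|>0\quad\text{almost surely}.$$
By Markov's inequality and Borel–Cantelli, divergence rules out every bound on $\mathbb E|\hat\mu_j-\mu_j|$ that is subexponential in $j$, even when all innovations vanish.

## 3. The Critical Ensemble Size

### 3.1. Setting and Preliminaries

**Assumption 3.1.** $\Xi=0$, all eigenvalues of $A$ have modulus greater than one, and $(A,H)$ is observable.

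Under this assumption $\Sigma_j^{-1}=A^{-\top}\Sigma_{j-1}^{-1}A^{-1}+J$. For any $\Sigma_0\succ0$, these matrices converge to
$$P=\sum_{s\ge0}(A^{-s})^\top JA^{-s}\succ0.$$
The information in the next $t$ observations is $O_t=\sum_{s=1}^t(A^s)^\top JA^s$, and $P+O_t=(A^t)^\top PA^t$. Define
$$m_t=\operatorname{Tr}\big(P(P+O_t)^{-1}\big),\qquad\boxed{N_*=\sup_{t\ge0}\ \frac{d\,(t+1)}{1+\log(d/m_t)}.}$$
Thus $m_t$ counts the degrees of freedom of the current uncertainty that $t$ further observations leave unresolved.

The matrix $T=P^{1/2}A^{-1}P^{-1/2}$ satisfies $|T|\le1$ and $\rho(T)<1$, and $m_t$ is the squared Frobenius norm of $T^t$. Hence $m_t$ is nonincreasing and $N_*<\infty$. Also $m_t\ge d-kt$, since $O_t$ has rank at most $kt$. Taking $t=0$, $t=\lfloor d/(2k)\rfloor$, and $t\to\infty$ gives
$$N_*\ge\max\Big\{d,\ \frac{d^2}{4k},\ \frac{d}{2\log(1/\rho(T))}\Big\}.\tag{3.1}$$

### 3.2. Main Results

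**Theorem 3.2 (Quadratic lower bound).** Under Assumption 3.1, both the PO and the SR filter diverge whenever
$$N\le\Big(\Big\lfloor\frac d3\Big\rfloor-6\Big)\Big\lfloor\frac{2d}{3k}\Big\rfloor.$$

For comparison, the square-root filter without resampling and with $N\ge d+1$ is an exact Kalman filter started from a random nondegenerate prior. It forgets that prior exponentially fast; see [4] for quantitative bounds.

**Theorem 3.3 (Critical size).** There are universal constants $c_1,c_2>0$ such that the following hold under Assumption 3.1.

(a) If $N\le c_1N_*$, the SR filter diverges.

(b) If $N\ge c_2N_*$, the SR filter satisfies
$$\sup_j\mathbb E|\hat\mu_j-\mu_j|+\sup_j\mathbb E|\hat\Sigma_j-\Sigma_j|\le\mathsf C/\sqrt N.$$

(c) If $N\ge c_2N_*\log(ed)$, the PO filter satisfies $\sup_j\mathbb E|\hat\mu_j-\mu_j|\le\mathsf C$.

In (b) and (c), the expectation is over the algorithm and over data generated by the model.

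The next theorem does not use Assumption 3.1.

**Theorem 3.4 (Divergence under contractive dynamics).** Let $0<a\le1$, let $Ab_i=a\,b_{i+1}$ for $i<d$, and let $Ab_d=0$. Take
$$\Xi=b_1b_1^\top,\qquad H=b_d^\top,\qquad0<\Gamma\le a^{2d-2}\,2^{-d-2},$$
and any $\Sigma_0\succ0$. Both filters diverge whenever $N\ge3d$ and $2N(2+\log N)\le d(d-1)$.

**Remark 3.5 (Stable modes).** Suppose that $\Xi=0$, that $A$ also has stable modes, and that the range of $\Sigma_0$ is the unstable subspace. Then all updates take place in that subspace. If the restricted system is observable, Theorems 3.2 and 3.3 apply to it, with $d$ the unstable dimension. We do not treat priors that also charge the stable modes.

## 4. Examples

Let $U$ be the cyclic shift on $\mathbb R^d$.

### 4.1. Effect of State Dimension

Take $A=2^{1/(2d)}U$, $H=b_1^\top$, $\Gamma=1$, $\Xi=0$, and $\Sigma_0=\operatorname{diag}(1,1/d,\dots,1/d)$. This is weakly amplified advection around a ring with one sensor.

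Every norm in the bounds of [1] is at most $2$, as are $r_2(\Sigma_0)$ and $r_2(\Gamma)$. The filtering problem is well conditioned, since $I\preceq P\preceq2I$. From $T^d=2^{-1/2}I$ we get $m_t\le d\,2^{-\lfloor t/d\rfloor}$, and so
$$d^2/4\le N_*\le d^2/\log2.$$
For $d=300$, Theorem 3.2 gives divergence for every $N\le18{,}800$. Without resampling, the square-root filter needs only $301$ particles.

### 4.2. Effect of the Number of Sensors

Take $A=2U$, $\Gamma=I$, $\Xi=0$, and $k$ equally spaced sensors, where $k$ divides $d$. Then $P$ commutes with $U^{d/k}$, so $|T^{d/k}|\le1/2$ and
$$d^2/(4k)\le N_*\le d^2/k.$$
Thus the order $d^2/k$ in Theorem 3.2 is optimal for SR, and optimal up to a logarithm for PO. The same matrix $A$ produces critical sizes ranging from order $d$ to order $d^2$.

### 4.3. Contractive Dynamics

In Theorem 3.4, $|A|=a$ is arbitrarily small, $A^d=0$, and $r_2(\Xi)=r_2(\Gamma)=1$. The signal is stationary from time $d$ on. For $d=100$, the filter diverges for all $300\le N\le500$. Since $|\Gamma^{-1}|$ is large here, the example does not exclude conditions that restrict $A$ and $\Gamma^{-1}$ jointly.

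## 5. Proofs of the Main Results

Subsection 5.1 reduces divergence to growth in the norm defined by the ensemble covariance. Subsections 5.2–5.5 prove the theorems in order.

### 5.1. Preliminary Results

Generate all draws from standard Gaussian samples, and let $\mathcal F_j$ be generated by the *centered* samples through cycle $j$. All covariances and gains are measurable with respect to $\mathcal F_\infty$. This $\sigma$-field is independent of the signal, the data, and the means of the standard Gaussian samples.

Put $G_j=A\hat\Sigma_{j-1}A^\top+\Xi$. Given $\mathcal F_{j-1}$, we have $\hat C_j=XX^\top$, where $X$ has $n$ independent $\mathcal N(0,G_j/n)$ columns. With $Y=\Gamma^{-1/2}HX$,
$$\hat\Sigma_j=XMM^\top X^\top,\qquad M=\begin{cases}(I+Y^\top Y)^{-1/2}&\text{(SR)},\\(I+Y^\top Y)^{-1}(I+Y^\top\mathcal E)&\text{(PO)}.\end{cases}\tag{5.1}$$
Here $\mathcal E$ is independent of $X$ and has i.i.d. $\mathcal N(0,1/n)$ entries. The matrix $M$ is almost surely invertible, so $\hat\Sigma_j\succ0$ if $G_j\succ0$ and $n\ge d$.

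Equivalently,
$$\hat\Sigma_j=[I-K_jH,\ K_j]\,Z_j\,[I-K_jH,\ K_j]^\top.$$
For SR, $Z_j=\operatorname{diag}(\hat C_j,\Gamma)$. For PO, $Z_j$ is the joint sample covariance of the forecast particles and the perturbations. In both cases,
$$K_j\Gamma K_j^\top\preceq\mathbb E[\hat\Sigma_j\mid\mathcal F_{j-1},\hat C_j]=\mathscr C(\hat C_j)\preceq\hat C_j,\qquad\mathbb E\hat\Sigma_j\preceq\Sigma_j.\tag{5.2}$$
The last inequality is the familiar downward bias. It follows by induction, since $\mathscr C$ is increasing and concave.

Whenever $Z_j\succ0$, we also have
$$|(I-K_jH)x+K_j\eta|^2_{\hat\Sigma_j}\le|(x,\eta)|^2_{Z_j}.\tag{5.3}$$
If $n>d+k+3$, Lemma A.1 then gives, conditionally on $\mathcal F_{j-1}$,
$$\big\||(I-K_jH)x+K_j\eta|^2_{\hat\Sigma_j}\big\|_2\le\kappa\big(|x|^2_{G_j}+|\eta|_\Gamma^2\big),\qquad\kappa=\frac n{n-d-k-3}.\tag{5.4}$$

Let $\Phi_{j,s}=(I-K_jH)A\cdots(I-K_{s+1}H)A$ be the error propagator, and define
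$$D_j=\max_{s<j}|\Phi_{j,s}\hat\Sigma_s^{1/2}|,\qquad W_j=\max_{s\le j}|\hat\Sigma_j^{-1/2}\Phi_{j,s}\hat\Sigma_s^{1/2}|.$$

**Lemma 5.1 (Criteria for divergence).** Each of the following implies divergence, for either update.

(i) $\limsup_j j^{-1}\log D_j>0$ almost surely.

(ii) Assumption 3.1 holds and $n<d$.

(iii) Assumption 3.1 holds, $n\ge d$, and $\limsup_j j^{-1}\log W_j>0$ almost surely.

*Proof.* (i) Condition on $\mathcal F_\infty$ and the data. For each $s<j$, the resampled mean contributes to $\hat\mu_j$ an independent summand $N^{-1/2}\Phi_{j,s}\hat\Sigma_s^{1/2}g$, with $g$ standard Gaussian. Projecting onto a top singular direction gives
$$\mathbb P\big(|\hat\mu_j-\mu_j|<j^{-2}N^{-1/2}D_j\big)\le j^{-2}.$$
Now apply Borel–Cantelli.

(ii) Choose $v\ne0$ with $v^\top\hat C_1=0$. The range of $K_j$ lies in $A^{j-1}\operatorname{range}(\hat C_1)$, so $v^\top A^{1-j}\Phi_{j,0}=v^\top A$. Since $|A^{-j}|$ decays exponentially, (i) applies.

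(iii) For $i>j$, set $R_{j,i}=|\hat\Sigma_j^{-1/2}A^{j-i}K_i\Gamma^{1/2}|$. By (5.2),
$$R_{j,i}\le\sum_v\big(v^\top A^{j-i}\hat C_i(A^{j-i})^\top v\big)^{1/2},$$
where $v$ runs over the columns of $\hat\Sigma_j^{-1/2}$. Each resampling multiplies such a variance by an independent $\chi_n^2/n$. Each analysis does not increase it in conditional mean. Therefore $\mathbb ER_{j,i}\le d\varrho^{i-j}$, where $\varrho=\mathbb E(\chi_n^2/n)^{1/2}<1$. By Borel–Cantelli, almost surely
$$\sum_{i>j}\varrho^{-(i-j)/2}R_{j,i}\le j^2\quad\text{for all large }j.$$

Work on the event $\limsup j^{-1}\log D_j\le0$. Let $s<j$, $|z|=1$, and $x_i=\Phi_{i,s}\hat\Sigma_s^{1/2}z$. Then $A^{-i}x_i\to0$, and telescoping gives
$$x_j=\sum_{i>j}A^{j-i}K_iHAx_{i-1}.$$
Hence $W_j\le1+|\Gamma^{-1/2}HA|\sum_{i>j}R_{j,i}D_{i-1}\le e^{o(j)}$. This event therefore has probability zero, and (i) applies. ∎

In Subsections 5.2 and 5.3 we may thus assume $n\ge d$. Fix $e_0\ne0$ and set
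$$e_j=\Phi_{j,0}e_0\ne0,\qquad q_j=|e_j|^2_{\hat\Sigma_j}\le W_j^2q_0.$$

### 5.2. Proof of Theorem 3.2

For a subspace $V$, let $\Pi_j(V)\le q_j$ be the squared norm of the orthogonal projection of $e_j$ onto $V$, in the geometry of $|\cdot|_{\hat\Sigma_j}$.

**Lemma 5.2 (Accumulation in unobserved directions).** Let $\dim V=p$, with $7\le p\le d/3$ and $AV\subset\ker H$. For either update,
$$\mathsf{hm}[\Pi_j(AV)\mid\mathcal F_{j-1}]\ge\Pi_{j-1}(V)+\frac{p-6}n\,q_{j-1}.$$

*Proof.* Condition on $\mathcal F_{j-1}$. Choose coordinates in which $G_j=I$ and $AV=\mathbb R^p\times\{0\}$. Write $Ae_{j-1}=(\beta,z)$, so that
$$|\beta|^2=\Pi_{j-1}(V),\qquad|\beta|^2+|z|^2=q_{j-1}.$$
Split $X$ into row blocks $X_1,X_2$ accordingly. Then $Y$ depends only on $X_2$, and $X_1$ is independent of $(X_2,M)$. Moreover,
$$e_j=(\beta,z)-X\alpha,\qquad\alpha=(I+Y^\top Y)^{-1}Y^\top\Gamma^{-1/2}HAe_{j-1}.$$

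Block inversion of (5.1) gives $\Pi_j(AV)=|\beta'|_R^2$, where
$$\beta'=\beta-X_1w,\qquad w=\alpha+M(X_2M)^+(z-X_2\alpha),\qquad R=X_1M\pi M^\top X_1^\top.$$
Here $+$ denotes the pseudoinverse, and $\pi$ is the orthogonal projector onto $\ker(X_2M)$.

*Controlling $w$.* We have $X_2w=z$. If $z\ne0$, then $|w|^{-2}\le|X_2^\top z|^2/|z|^4$, and the right side has mean $|z|^{-2}$. Thus $\mathsf{hm}[|w|^2]\ge|z|^2$.

*Controlling $R$.* The range of $M\pi M^\top$ lies in $\ker X_2$. For $x\in\ker X_2$ we have $Yx=0$, so $M^\top x=x$ for both updates. It follows that $M\pi M^\top$ is dominated by the projector onto $\ker X_2$.

Condition on $(X_2,\mathcal E)$. Choose an orthonormal basis $x_1,\dots,x_{n-d+p}$ of $\ker X_2$ with $x_i\perp w$ for $i\ge2$. By Cauchy–Schwarz,
$$\frac1{\Pi_j(AV)}\le\frac{\beta'^\top R\beta'}{|\beta'|^4}\le\frac{|X_1x_1|^2}{|\beta'|^2}+\sum_{i\ge2}\frac{(\beta'^\top X_1x_i)^2}{|\beta'|^4}.$$
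For $i\ge2$, the vector $X_1x_i\sim\mathcal N(0,I/n)$ is independent of $\beta'\sim\mathcal N(\beta,|w|^2I/n)$. Also $\||X_1x_1|^2\|_2\le(p+1)/n$. By Lemma A.2, the conditional mean of the display is at most
$$\frac{n-d+2p}n\,\big\||\beta'|^{-2}\big\|_2\le\frac{n-d+2p}{n|\beta|^2+(p-6)|w|^2}.$$

Averaging over $(X_2,\mathcal E)$ with the superadditivity of $\mathsf{hm}$, we obtain
$$\mathsf{hm}[\Pi_j(AV)\mid\mathcal F_{j-1}]\ge\frac{n|\beta|^2+(p-6)|z|^2}{n-d+2p}=\frac{(n-p+6)|\beta|^2+(p-6)q_{j-1}}{n-d+2p}.$$
The denominator is at most $n-p$, which proves the lemma. ∎

To prove the theorem, take $p=\lfloor d/3\rfloor$ and $L=\lfloor2d/(3k)\rfloor$. The hypothesis says $(p-6)L>n$, so $p\ge7$ and $L\ge1$. Since $d-kL\ge p$, there is a $p$-dimensional $V$ with $HA^tV=0$ for $1\le t\le L$.

Apply Lemma 5.2 successively to $V,AV,A^2V,\dots$. The numbers $a_j=\mathsf{hm}[q_j]$ then satisfy
$$a_{j+t}\ge\mathsf{hm}[\Pi_{j+t}(A^tV)]\ge\frac{p-6}n\sum_{s=0}^{t-1}a_{j+s},\qquad1\le t\le L.$$
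So every $a_j$ is positive, and $a_{j+L}\ge\frac{(p-6)L}n\min_{0\le s<L}a_{j+s}$. Thus $\mathbb E[1/q_j]$ decays exponentially. By Borel–Cantelli, $q_j$ grows exponentially almost surely, and Lemma 5.1(iii) applies. ∎

### 5.3. Proof of Theorem 3.3(a)

For the sharp bound, weakly observed directions must also be counted. For $O\succeq0$, define
$$F(e,\Sigma,O)=e^\top\Sigma^{-1}(\Sigma^{-1}+O)^{-1}\Sigma^{-1}e,\qquad r(\Sigma,O)=\operatorname{Tr}(I+\Sigma O)^{-1}.$$
The SR update satisfies $\hat\Sigma_{j+1}^{-1}=A^{-\top}S_j^{-1}A^{-1}+J$ and $\hat\Sigma_{j+1}^{-1}e_{j+1}=A^{-\top}S_j^{-1}e_j$. Consequently,
$$F(e_{j+1},\hat\Sigma_{j+1},O)=F(e_j,S_j,O_1+A^\top OA).\tag{5.5}$$
Note that $O_1+A^\top O_tA=O_{t+1}$. So $F(e,\Sigma,O_t)$ is the squared error that would survive $t$ cycles without resampling.

#### 5.3.1. The Resampling Step

Let $\omega(e,\Sigma,O)=F/(|e|_\Sigma^2-F)$, which is infinite exactly when $Oe=0$. With $h(x)=x/(1+x)$ and a second matrix $B\succeq0$, set
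$$\psi(e,\Sigma,O,B)=h\Big(\tfrac12\omega(e,\Sigma,O)+\tfrac12\omega(e,\Sigma,B)\Big)\in(0,1].$$

**Lemma 5.3.** Let $nS$ be Wishart with $n\ge d$ degrees of freedom and scale $\Sigma\succ0$. Let $e\ne0$ and $r=r(\Sigma,O)$.

(i) If $\dim\ker B\ge15$, then, suppressing the other arguments,
$$\mathbb E\log\psi(S)\ge\log\psi(\Sigma)-\frac1\nu,\qquad\mathsf{hm}[\psi(S)]\ge\Big(1-\frac dn\Big)\psi(\Sigma)+\frac r{3n}.$$

(ii) If $n>d+k+3$, then $\mathbb EF(e,S,O)\le\kappa^3\big(F(e,\Sigma,O)+r|e|_\Sigma^2/n\big)$.

*Proof.* We may take $\Sigma=I$ and $|e|=1$. Block inversion and Lemma A.1 give
$$S^{-1}=\zeta vv^\top+Q.$$
Here $Q$ is the inverse of the compression of $S$ to $e^\perp$, extended by zero. Given $Q$, we have $v\sim\mathcal N(e,Q/n)$. The factor $\zeta\sim n/\chi_\nu^2$ is independent of $(v,Q)$.

Part (i) is immediate if $Oe=0$ or $Be=0$, since then $\psi\equiv1$. Part (ii) is immediate if $Oe=0$, since then $F(e,S,O)=\zeta$. Otherwise, the Sherman–Morrison formula gives
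$$\omega(e,S,O)=\zeta\,v^\top(Q+O)^{-1}v,\qquad\omega(e,I,O)=e^\top(I-ee^\top+O)^{-1}e.$$
Put $r_Q(O)=\operatorname{Tr}Q(Q+O)^{-1}=d-\operatorname{Tr}O(Q+O)^{-1}$. Since $S^{-1}-Q$ has rank one,
$$r(S,O)-1\le r_Q(O)\le r(S,O).$$

(i) We have $r_Q(B)\ge\dim\ker B\ge15$. Let $\Lambda=\frac12(Q+O)^{-1}+\frac12(Q+B)^{-1}$, so that $|Q^{1/2}\Lambda Q^{1/2}|\le1$. Lemma A.2 gives
$$\mathsf{hm}[v^\top\Lambda v\mid Q]\ge e^\top\Lambda e+\frac{r_Q(O)+3}{2n}.$$

The function $1/r(\cdot,O)$ is concave, so $\mathsf{hm}[r_Q(O)+3]\ge\mathsf{hm}[r(S,O)]+2\ge r+2$. The reciprocal of $e^\top(Q+O)^{-1}e$ is concave in $Q$, and $\mathbb EQ=\frac n{n-d}(I-ee^\top)$ when $n>d$. Hence
$$\mathsf{hm}[e^\top(Q+O)^{-1}e]\ge\frac{n-d}n\,\omega(e,I,O).$$
This is trivially true when $n=d$, and it holds equally for $B$.

Write $\psi(I)=h(\bar\omega)$. Since $\mathsf{hm}[\zeta]=n/\nu$ and $\mathsf{hm}[h(Z)]=h(\mathsf{hm}[Z])$,
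$$\mathsf{hm}[\psi(S)]\ge h\Big(\Big(1-\frac1\nu\Big)\bar\omega+\frac{1+r/2}\nu\Big).$$
Concavity of $\log h$ and $\log h(1)>-1$ give the first claim. Since $1/n\le1/\nu\le d/n$, the argument of $h$ is also at least $(1-\frac dn)\bar\omega+\frac dn\cdot\frac r{2d}$. Concavity of $h$ and $h(r/(2d))\ge r/(3d)$ give the second.

(ii) Let $\phi=v^\top(Q+O)^{-1}v$, so that $F(e,S,O)=\zeta h(\zeta\phi)$. The matrix $(Q+O)^{-1}$ is concave in the compression $S_\perp$, being the limit of $(\operatorname{diag}(\lambda,S_\perp)^{-1}+O)^{-1}$ as $\lambda\to\infty$. Also $r(S,O)$ is concave in $S^{-1}$. Hence
$$\mathbb E\phi\le\omega(e,I,O)+\kappa r/n.$$
Apply Jensen's inequality under the measure weighted by $\zeta$. Using $h(ax)\le ah(x)$ for $a\ge1$ and $h(x+y)\le h(x)+y$, we get
$$\mathbb E[\zeta h(\zeta\phi)]\le\mathbb E\zeta^2\;h(\mathbb E\phi)\le\kappa^2\big(F(e,I,O)+\kappa r/n\big).\qquad∎$$

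#### 5.3.2. Growth over Many Cycles

Let $\sigma_t$ be the square of the fifteenth largest singular value of $T^t$, with $\sigma_t=0$ if $d<15$.

**Lemma 5.4.** Suppose $d\ge15$, and let $\mathcal L_t=1+\log(d/m_t)+\log(1/\sigma_t)$. If $d(t+1)/n>130\,\mathcal L_t$ for some $t$, then the SR filter diverges.

*Proof.* Put $L=\lfloor t/2\rfloor$, so that $L\ge(t+1)/4\ge n/d$. The ratios $\zeta_j=|e_j|^2_{S_j}/q_j$ are i.i.d. copies of $n/\chi_\nu^2$, and
$$\log q_{j+1}=\log q_j+\log\zeta_j-\Delta_j,\qquad\Delta_j:=\log\frac{|e_j|^2_{S_j}}{q_{j+1}}.\tag{5.6}$$
By (5.5), $\Delta_j\ge0$. We bound the average of these losses.

Choose a basis in which $P=I$ and $O_{2L}$ is diagonal with nondecreasing entries. In this basis take $B=\operatorname{diag}(0_{15},\lambda I)$, with $\lambda$ so large that
$$\log\frac{\det(P+O_{2L}+B)}{\det(P+B)}\le1+15\log(1/\sigma_{2L}).\tag{5.7}$$
Fix a starting time $i$. For $0\le s\le2L$, put $B_s=(A^{-s})^\top BA^{-s}$ and
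$$\psi_s=\psi(e_{i+s},\hat\Sigma_{i+s},O_{2L-s},B_s),\qquad\ell_s=\log\frac{\det(S_{i+s}^{-1}+B_s+O_1)}{\det(S_{i+s}^{-1}+B_s)}\ge0.$$
Define $\psi_s'$ like $\psi_s$, with $S_{i+s}$ in place of $\hat\Sigma_{i+s}$.

*Controlling the analysis step.* We claim that
$$\log\psi_{s+1}\ge\log\psi_s'+\Delta_{i+s}-2\ell_s.\tag{5.8}$$
Let $F_O,F_B$ be the two values of $F$ that enter $\psi$, and let $x$ be the reciprocal of the squared norm of the error. Then
$$x/\psi=x+\mathsf m(1/F_O-x,\ 1/F_B-x),\qquad\mathsf m(a,b)=\frac{2ab}{a+b}.$$
The function $\mathsf m$ is increasing, homogeneous, superadditive, and 2-Lipschitz in each argument.

By (5.5), passing from $\psi_s'$ to $\psi_{s+1}$ preserves $F_O$ and multiplies $1/F_B$ by a factor in $[1,e^{\ell_s}]$. At fixed $x$, this multiplies $x/\psi$ by at most $2e^{\ell_s}-1\le e^{2\ell_s}$. The passage also multiplies $x$ by $e^{\Delta_{i+s}}$, which by superadditivity does not increase $x/\psi$. This proves (5.8).

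*Controlling $\ell_s$.* The quantity $\ell_s$ is increasing and concave in $S_{i+s}$, and $\mathbb ES_{i+s}\preceq\Sigma_{i+s}\to P^{-1}$. Conjugating by $A^s$ gives
$$\limsup_{i\to\infty}\mathbb E\ell_s\le\log\frac{\det(P+O_{s+1}+B)}{\det(P+O_s+B)}.$$
Over $s<2L$, these bounds sum to the left side of (5.7).

*Controlling $\psi_L$.* By concavity and monotonicity of $1/r(\cdot,O)$, for all large $i$,
$$\mathsf{hm}[r(\hat\Sigma_{i+s},O_{2L-s})]\ge r(\Sigma_{i+s},O_{2L})\ge m_{2L}/2.$$
Let $\tilde\psi_s=\psi_s\exp(2\sum_{l<s}\ell_l)$. Inequality (5.8) and Lemma 5.3(i) give
$$\mathsf{hm}[\tilde\psi_{s+1}]\ge(1-d/n)\,\mathsf{hm}[\tilde\psi_s]+m_{2L}/(6n).$$
Since $L\ge n/d$, we get $\mathsf{hm}[\tilde\psi_L]\ge m_{2L}/(10d)$. Therefore
$$-\mathbb E\log\psi_L\le\log(10d/m_{2L})+2\sum_{s<L}\mathbb E\ell_s.$$

*Conclusion.* Sum (5.8) over $L\le s<2L$. Use the first inequality of Lemma 5.3(i), the bound $\psi_{2L}\le1$, and the preceding estimates. This gives
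$$\limsup_{i\to\infty}\mathbb E\sum_{s=L}^{2L-1}\Delta_{i+s}\le\frac L\nu+\log\frac{10d}{m_{2L}}+2+30\log\frac1{\sigma_{2L}}\le\frac L\nu+30\mathcal L_t.$$
The bound holds from every initial state of the Markov chain $(e_j,\hat\Sigma_j)$. By Lemma A.3, almost surely
$$\liminf_j\frac1j\sum_{s<j}\Delta_s\le\frac1\nu+\frac{30\mathcal L_t}L.$$
Since $\mathbb E\log\zeta_j\ge(d-1)/n+1/\nu$, the strong law and (5.6) yield
$$\limsup_j\frac1j\log q_j\ge\frac{d-1}n-\frac{30\mathcal L_t}L>0.$$
The last step uses $(d-1)L\ge\frac{14}{60}d(t+1)$. Lemma 5.1(iii) finishes the proof. ∎

Lemma 5.4 requires fifteen slowly decaying directions. An isolated slow mode is handled by the classical logarithmic drift.

**Lemma 5.5.** If $\rho(T)>e^{-d/(2n)}$, the SR filter diverges.

*Proof.* Choose a real $x_0\ne0$ such that $x_j=A^jx_0$ satisfies $|x_j|\le\mathsf C\rho(T)^{-j}$. Since $|x_{j+1}|_{\hat\Sigma_{j+1}}\ge|x_j|_{S_j}$, Lemma A.1 and the strong law give
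$$\liminf_j j^{-1}\log|x_j|_{\hat\Sigma_j}\ge d/(2n).$$
On the other hand, $x_j=\Phi_{j,0}x_0+\sum_{s=1}^j\Phi_{j,s}K_sHx_s$. By (5.3), this implies $|x_j|_{\hat\Sigma_j}\le\mathsf CW_j\rho(T)^{-j}$. So $W_j$ grows exponentially. ∎

Suppose now that the SR filter does not diverge, and put $\theta=d/(130n)\le1$. Lemmas 5.4 and 5.5 give
$$m_t\sigma_t\le ed\,e^{-\theta t}\ \text{ for all }t,\qquad\rho(T)\le e^{-\theta}.$$
By Lemma A.4, $m_t\le cd\,e^{-\theta t/180}$. Hence $\theta(t+1)\le c(1+\log(d/m_t))$ for every $t$. This says $N_*\le cd/\theta=130cn$, which proves (a). ∎

### 5.4. Proof of Theorem 3.3(b) and (c)

Replacing $(H,\Gamma)$ by $(J^{1/2},I)$ preserves the joint law of the signal and the filters, so we may assume $k=d$. Put $\theta=d/N_*\le1$, so that $m_t\le ed\,e^{-\theta t}$. For $c_2$ large,
$$\kappa^3\le e^{\theta/2},\qquad\kappa^3-1\le cd/n.$$
Let $\delta_t=m_t-m_{t+1}\ge0$. Summation by parts gives
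$$\sum_{s\ge0}e^{\theta s/2}\delta_{t+s}=m_t+(1-e^{-\theta/2})\sum_{s\ge1}e^{\theta s/2}m_{t+s}\le2ed\,e^{-\theta t}.\tag{5.9}$$

The error $\varepsilon_j=\hat\mu_j-u_j$ satisfies
$$\varepsilon_j=(I-K_jH)A\varepsilon_{j-1}'+K_j\tilde\eta_j,\qquad\varepsilon_{j-1}'=\varepsilon_{j-1}+N^{-1/2}\hat\Sigma_{j-1}^{1/2}z_j.$$
Here $z_j$ is standard Gaussian, and $\tilde\eta_j$ is centered Gaussian with covariance $\Gamma$ for SR and $(1+1/N)\Gamma$ for PO. They are independent of each other, of the past, and of $\mathcal F_\infty$.

Define
$$\Omega_t(\Sigma)=\operatorname{Tr}\big((\Sigma^{-1}+P)(P+O_t)^{-1}\big).$$
Since $r(\Sigma,O_t)$ increases when $P$ is added to $\Sigma^{-1}$, we have $r(\Sigma,O_t)\le\Omega_t(\Sigma)$. Set
$$f_t(j)=\mathbb EF(\varepsilon_j,\hat\Sigma_j,O_t),\quad w_t(j)=\mathbb E\Omega_t(\hat\Sigma_j),\quad g_t(j)=\mathbb E\big[(1+|\varepsilon_j|^2_{\hat\Sigma_j})\Omega_t(\hat\Sigma_j)\big].$$
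Fix a finite horizon, and let $\bar f$ be the maximum of $f_0(j)=\mathbb E|\varepsilon_j|^2_{\hat\Sigma_j}$ up to it. This is finite by (5.4). No constant below depends on the horizon.

*Controlling $g_t$.* We use the identities
$$(P+O_t)^{-1}=A(P+O_{t+1})^{-1}A^\top,\qquad\operatorname{Tr}J(P+O_t)^{-1}=\delta_t.$$
Apply (5.4) with $\eta=Hx$ to each column $x$ of $(P+O_t)^{-1/2}$. Conditionally on the past, this gives
$$\|\Omega_t(\hat\Sigma_j)\|_2\le\kappa\big(\Omega_{t+1}(\hat\Sigma_{j-1})+2\delta_t\big).$$
Apply (5.4) also to $\varepsilon_j$, conditionally on $z_j$ and $\tilde\eta_j$, and use Cauchy–Schwarz. We obtain
$$\begin{aligned}w_t(j)&\le\kappa\big(w_{t+1}(j-1)+2\delta_t\big),\\ g_t(j)&\le\kappa^2\big(g_{t+1}(j-1)+4d\,w_{t+1}(j-1)+2\delta_t(\bar f+4d)\big).\end{aligned}$$
At $j=0$, both quantities are at most $\mathsf Cm_t$. Iterating with (5.9) gives $w_t(j)\le\mathsf Ce^{-\theta t}$, and then
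$$g_t(j)\le(cd\bar f+\mathsf C)e^{-\theta t}.\tag{5.10}$$

#### 5.4.1. Mean Bound for SR

Replacing $\varepsilon_{j-1}$ by $\varepsilon_{j-1}'$ adds $r/N$ to $F$ in conditional mean, and adds $d/N\le1$ to the squared norm. The observation noise adds $\mathbb E\operatorname{Tr}J(\hat\Sigma_j^{-1}+O_t)^{-1}$ to $f_t(j)$. By concavity and (5.2), this is at most
$$\operatorname{Tr}J(\Sigma_j^{-1}+O_t)^{-1}=r(\Sigma_j,O_t)-r(\Sigma_{j-1},O_{t+1}).$$
Identity (5.5) and Lemma 5.3(ii) therefore give
$$f_t(j)\le\kappa^3\Big(f_{t+1}(j-1)+\frac2ng_{t+1}(j-1)\Big)+r(\Sigma_j,O_t)-r(\Sigma_{j-1},O_{t+1}).$$

Let $\tilde f_t(j)=f_t(j)-r(\Sigma_j,O_t)$, so that $\tilde f_t(0)=0$. Using (5.10) and $r(\Sigma_j,O_t)\le\mathsf Cm_t$, we find
$$\tilde f_t(j)\le\kappa^3\tilde f_{t+1}(j-1)+(cd\bar f+\mathsf C)e^{-\theta t}/n.$$
Iteration yields $\bar f\le d+(cN_*\bar f+\mathsf C)/n$. For $c_2$ large, it follows that $\bar f\le d+\mathsf C/n$.

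The Kalman error $u_j-\mu_j$ is independent of the data and the algorithm. Hence, by (5.2) and convexity of the inverse,
$$\mathbb E|\hat\mu_j-\mu_j|^2_{\hat\Sigma_j}=f_0(j)-\mathbb E\operatorname{Tr}(\hat\Sigma_j^{-1}\Sigma_j)\le f_0(j)-d\le\mathsf C/n.$$
Cauchy–Schwarz and $\mathbb E\operatorname{Tr}\hat\Sigma_j\le\mathsf C$ give the mean bound.

#### 5.4.2. Covariance Bound for SR

We have
$$\mathbb E\hat\Sigma_j^{-1}=\bar\kappa\,A^{-\top}\big(\mathbb E\hat\Sigma_{j-1}^{-1}\big)A^{-1}+J,\qquad\bar\kappa=\frac n{n-d-1}\le\kappa.$$
Iterate this recursion, using $|A^{-t}|^2\le\mathsf Ce^{-\theta t}$ and $\bar\kappa^t-1\le t(\kappa-1)\kappa^t$. The result is $|\mathbb E\hat\Sigma_j^{-1}-\Sigma_j^{-1}|\le\mathsf C/n$.

Thus $R=\Sigma_j^{-1/2}\hat\Sigma_j\Sigma_j^{-1/2}$ satisfies $\mathbb E\operatorname{Tr}R\le d$ and $\mathbb E\operatorname{Tr}(R+R^{-1}-2I)\le\mathsf C/n$. Since $R-I=R^{1/2}(R^{1/2}-R^{-1/2})$, Cauchy–Schwarz gives $\mathbb E|R-I|\le\mathsf C/\sqrt n$. This completes (b).

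#### 5.4.3. Mean Bound for PO

The difference
$$|e|_\Sigma^2-F(e,\Sigma,O)=e^\top O^{1/2}(I+O^{1/2}\Sigma O^{1/2})^{-1}O^{1/2}e$$
is convex in $\Sigma$. So any random $S$ with $\mathbb ES=\Sigma$ and $\mathbb ES^{-1}\preceq\kappa\Sigma^{-1}$ satisfies
$$\mathbb EF(e,S,O)\le F(e,\Sigma,O)+(\kappa-1)|e|^2_\Sigma.\tag{5.11}$$

This applies to $S_{j-1}$ given $\hat\Sigma_{j-1}$. It also applies to $\hat\Sigma_j$ given $\hat C_j$ and $\varepsilon_j$, with $\Sigma=\mathscr C(\hat C_j)$. Indeed, $\varepsilon_j$ is independent of the centered perturbations of cycle $j$, and (5.3) and Lemma A.1(ii) give
$$\mathbb E\big[|x|^2_{\hat\Sigma_j}\mid\hat C_j\big]\le|x|^2_{\hat C_j}+\frac{n|Hx|_\Gamma^2+k|x|^2_{\hat C_j}}{n-d-k-1}\le\kappa|x|^2_{\mathscr C(\hat C_j)}.$$

Use (5.11) twice, with (5.5) in between. The additive noises contribute at most $cd$, so
$$f_t(j)\le f_{t+1}(j-1)+cd\bar f/n+cd.$$
Also $f_t\le g_t$, because $F\le r\,|e|^2_\Sigma$. By (5.10), there is $L\le c\,\theta^{-1}\log(ed)$ with $f_L(j)\le\bar f/4+\mathsf C$.

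Iterate for $L$ steps, or back to time zero, where $f_t(0)\le d$. This gives
$$\bar f\le\Big(\frac14+\frac{cN_*\log(ed)}n\Big)\bar f+\mathsf C.$$
Hence $\bar f\le\mathsf C$ for $c_2$ large. Cauchy–Schwarz bounds $\mathbb E|\varepsilon_j|$, and $\mathbb E|u_j-\mu_j|$ is bounded as well. This proves (c). ∎

### 5.5. Proof of Theorem 3.4

Rescale coordinate $i$ by $a^{1-i}$ and the observation by $a^{1-d}$. This reduces the problem to $a=1$ and $\Gamma=\gamma\le2^{-d-2}$. The hypotheses force $d\ge13$, so $\kappa\le2$. Writing $\flat$ for the leading $(d-1)\times(d-1)$ block, we have
$$G_j=\operatorname{diag}(1,\hat\Sigma_{j-1}^\flat).$$

The map $A(I-K_jH)$ preserves $b_1^\perp=\operatorname{range}A$. On that subspace it is a companion matrix with determinant $\pm K_j(1)$, where $K_j(1)$ is the first entry of the gain. Therefore
$$|\Phi_{j,0}|^{d-1}\ge\prod_{i\le j}|K_i(1)|.\tag{5.12}$$

*Controlling the gain.* Let $v_j=b_d^\top\hat C_jb_d$ and $\epsilon_j=\gamma|b_d|^2_{\hat C_j}\ge\gamma/v_j$. The first forecast coordinate is fresh noise. So, with i.i.d. standard Gaussians $z_j$,
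$$K_j(1)^2=\frac{z_j^2v_j}{n(v_j+\gamma)^2}\ge\frac{z_j^2}{n(1+\epsilon_j)(v_j+\gamma)}.$$
The cofactor formula gives
$$\det\mathscr C(\hat C_j)^\flat=\det\mathscr C(\hat C_j)\;|b_d|^2_{\mathscr C(\hat C_j)}=\det\hat C_j\,\frac{1+\epsilon_j}{v_j+\gamma}.$$
Put $R_j=\det\hat C_j/\det G_j$ and $\Theta_j=\det\hat\Sigma_j^\flat/\det\mathscr C(\hat C_j)^\flat$. Eliminating $v_j+\gamma$ and telescoping, we obtain
$$\prod_{i\le j}K_i(1)^2\ge\frac{\det G_{j+1}}{\det G_1}\prod_{i\le j}\frac{z_i^2}{n(1+\epsilon_i)^2\Theta_iR_i}.\tag{5.13}$$

*Controlling $R_j$ and $\Theta_j$.* By Lemma A.1, the $R_j$ are i.i.d. with
$$\mathbb E\log R_j\le\sum_{i=0}^{d-1}\log(1-i/n)\le-\frac{d(d-1)}{2n}.$$
By (5.2) and concavity of $\det^{1/(d-1)}$, the product $\prod_{i\le j}\Theta_i^{1/(d-1)}$ is a nonnegative supermartingale. It is therefore almost surely bounded.

*Controlling $\epsilon_j$ and $\det G_j$.* We have $|b_1|^2_{G_j}=1$. For $i<d$, we have $Hb_i=0$ and $|b_{i+1}|^2_{G_{j+1}}\le|b_i|^2_{\hat\Sigma_j}$. Iterating (5.4) gives, for $j\ge t+d$,
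$$\mathbb E\big[|b_i|^2_{G_j}\mid\mathcal F_t\big]\le2^{i-1},\qquad\mathbb E[\epsilon_j\mid\mathcal F_t]\le2^d\gamma\le\tfrac14.$$
Lemma A.3 gives $\liminf_j j^{-1}\sum_{i\le j}\epsilon_i\le1/4$ almost surely. Hadamard's inequality $\det G_j^{-1}\le\prod_i|b_i|^2_{G_j}$ and Borel–Cantelli give $\liminf_j j^{-1}\log\det G_j\ge0$.

Finally, $\mathbb E\log z_j^2>-1.3$. By (5.13) and the strong law, almost surely
$$\limsup_j\frac1j\sum_{i\le j}\log K_i(1)^2\ge\frac{d(d-1)}{2n}-\log n-1.8>0.$$
Now apply (5.12) and Lemma 5.1(i). ∎

## 6. Conclusions

Effective dimensions govern REnKF over a fixed horizon, but they do not govern it over long times. For noise-free, observable, expanding dynamics, the square-root version needs an ensemble of order exactly $N_*$, which is at least $d^2/(4k)$. The quadratic obstruction also holds for perturbed observations, and a small norm of $A$ alone does not prevent divergence.

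Three questions remain open. We have not shown that $N_*$ is the critical order for perturbed observations on every system. We have not determined the critical size in the presence of general model noise. It would also be useful to know how much of the quadratic cost inflation or localization can remove.

## References

1. O. Al-Ghattas, J. Bao, and D. Sanz-Alonso, *Ensemble Kalman filters with resampling*, arXiv:2308.08751.
2. J. Bochi, *Inequalities for numerical invariants of sets of matrices*, Linear Algebra Appl., 368 (2003).
3. M. Bocquet, K. S. Gurumoorthy, A. Apte, A. Carrassi, C. Grudzien, and C. K. R. T. Jones, *Degenerate Kalman filter error covariances and their convergence onto the unstable subspace*, arXiv:1604.02578.
4. X. Cheng, D. Sanz-Alonso, and N. Waniorek, *Time-uniform accuracy of ensemble Kalman filters with localization*, arXiv:2609.23927.
5. P. Del Moral, B. Nasri, and B. Rémillard, *Fluctuations and long-time stability of multivariate ensemble Kalman filters*, arXiv:2601.17392.
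6. P. Del Moral and J. Tugaut, *On the stability and the uniform propagation of chaos properties of ensemble Kalman–Bucy filters*, arXiv:1605.09329.
7. R. Furrer and T. Bengtsson, *Estimation of high-dimensional prior and posterior covariance matrices in Kalman filter variants*, J. Multivariate Anal., 98 (2007).
8. T. Gautié, J.-P. Bouchaud, and P. Le Doussal, *Matrix Kesten recursion, inverse-Wishart ensemble and fermions in a Morse potential*, arXiv:2101.08082.
9. D. Kelly, A. J. Majda, and X. T. Tong, *Concrete ensemble Kalman filters with rigorous catastrophic filter divergence*, Proc. Natl. Acad. Sci. USA, 112 (2015).
10. R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.
11. C. M. Newman, *The distribution of Lyapunov exponents: exact results for random matrices*, Comm. Math. Phys., 103 (1986).
12. W. Sacher and P. Bartello, *Sampling errors in ensemble Kalman filtering. Part I: Theory*, Mon. Weather Rev., 136 (2008).
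13. I. Shumailov et al., *AI models collapse when trained on recursively generated data*, Nature, 631 (2024).

## Appendix A. Technical Results

We use the following standard facts on positive definite matrices. Inversion is operator convex. The map $X\mapsto(X^{-1}+O)^{-1}$ is operator increasing and concave. The functions
$$\frac1{z^\top X^{-1}z}=\min_{x^\top z=1}x^\top Xx,\qquad\frac1{\operatorname{Tr}X^{-1}}=\min_{\operatorname{Tr}Y=1}\operatorname{Tr}(YXY^\top)$$
are increasing and concave. Taking $X=I+O^{1/2}\Sigma O^{1/2}$ shows that $1/r(\Sigma,O)$ is increasing and concave in $\Sigma$.

**Lemma A.1 (Wishart identities, [10, Section 3.2]).** Let $nS$ be a $d\times d$ Wishart matrix with $n\ge d$ degrees of freedom and scale $\Sigma\succ0$.

(i) For $x\ne0$, the ratio $|x|_S^2/|x|_\Sigma^2$ has the law of $\zeta=n/\chi_\nu^2$. The ratio $\det S/\det\Sigma$ is a product of independent variables $\chi^2_{n-i}/n$, for $0\le i<d$.

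(ii) Suppose $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$, with first block of size $d_1$. Then $n(S_{22}-S_{21}S_{11}^{-1}S_{12})$ is Wishart with $n-d_1$ degrees of freedom and scale $\Sigma_2$, and is independent of $(S_{11},S_{21})$. Given $S_{11}$, for every $x$,
$$S_{21}S_{11}^{-1}x\sim\mathcal N\big(0,|x|^2_{S_{11}}\Sigma_2/n\big).$$

For $\nu>4$, we have $\mathbb E\zeta=n/(\nu-2)$ and $\|\zeta\|_2\le n/(\nu-4)$. For all $\nu\ge1$, the digamma bound $\mathbb E\log\chi_\nu^2\le\log\nu-1/\nu$ gives
$$\mathbb E\log\zeta\ge\frac{d-1}n+\frac1\nu\ge\frac dn.$$

**Lemma A.2 (Inverse moment of a quadratic form).** Let $v\sim\mathcal N(m,C)$ and $\Lambda\succeq0$. Suppose $|\Lambda^{1/2}C\Lambda^{1/2}|\le b$ and $a:=\operatorname{Tr}(\Lambda C)\ge6b$. Then
$$\big\|(v^\top\Lambda v)^{-1}\big\|_2\le(m^\top\Lambda m+a-6b)^{-1}.$$

*Proof.* The case $b=0$ is trivial. Let $Z=v^\top\Lambda v$ and $\mu=m^\top\Lambda m$. Diagonalize, and use $\log(1+2s\lambda)\ge(\lambda/b)\log(1+2sb)$ for $0\le\lambda\le b$. This gives
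$$\mathbb Ee^{-sZ}\le(1+2sb)^{-a/(2b)}e^{-s\mu/(1+2sb)}.$$
Substituting $t=s/(1+2sb)$,
$$\mathbb EZ^{-2}=\int_0^\infty s\,\mathbb Ee^{-sZ}\,ds\le\int_0^{1/(2b)}t(1-2bt)^{a/(2b)-3}e^{-\mu t}\,dt\le(\mu+a-6b)^{-2}.\qquad∎$$

**Lemma A.3 (From means to paths).** Let $\Delta_s\ge0$ be finite and $\mathcal F_\infty$-measurable, and let $a$ be a constant. Suppose that, for every $t$, almost surely
$$\limsup_j\frac1j\,\mathbb E\Big[\sum_{t\le s<j}\Delta_s\,\Big|\,\mathcal F_t\Big]\le a.$$
Then $Z:=\liminf_j j^{-1}\sum_{s<j}\Delta_s\le a$ almost surely.

*Proof.* Fatou's lemma gives $\mathbb E[Z\mid\mathcal F_t]\le a$ for every $t$. Let $t\to\infty$ and use martingale convergence. ∎

The last lemma uses the Cayley–Hamilton method for comparing norms of powers with the spectral radius, as in [2].

**Lemma A.4 (Decay of a contraction).** Let $0<\theta\le1$. If $\rho(T)\le e^{-\theta}$ and $m_t\sigma_t\le ed\,e^{-\theta t}$ for all $t$, then $m_t\le cd\,e^{-\theta t/180}$ for all $t$.

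*Proof.* Since $\sigma_t\le m_t$, we have
$$\epsilon:=\max\{\sigma_t^{1/2},\rho(T^t)\}\le2d\,e^{-\theta t/4}.$$
Truncate the singular value decomposition of $T^t$ to a matrix $B$ of rank at most $14$. Then $|B|\le1$ and $|T^{it}-B^i|\le i\epsilon$. Hence $|\operatorname{Tr}B^i|\le(i+1)d\epsilon$ for $i\ge1$.

Consider the characteristic polynomial of $B$ restricted to its range. Its degree is at most $14$ and its roots lie in the unit disk. By Newton's identities, its non-leading coefficients are at most $cd\epsilon$ in modulus. Cayley–Hamilton gives $|B^{15}|\le cd\epsilon$, so $|T^{15t}|\le cd^2e^{-\theta t/4}$. Since $|T|\le1$, it follows that
$$m_t\le d\,|T^t|\le cd^3e^{-\theta t/60}\quad\text{for every }t.$$

If $m_t<30$, then $m_t^3\le900\,m_t\le cd^3e^{-\theta t/60}$. If $m_t\ge30$, then $m_t\le14+d\sigma_t$ implies $\sigma_t\ge m_t/(2d)$, and so $m_t^2\le2ed^2e^{-\theta t}$. Both cases give the claim. ∎
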